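# A Multilevel Regularized Newton Method with Optimal Total Work for Non-Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing global analyses of multilevel Newton-type methods bound the number of iterations, and every iteration may require a gradient on the finest level. We determine the total work instead. The objective is a quadratic plus a non-convex lower-order term with Lipschitz continuous Hessian, and accuracy $\varepsilon$ requires $N\approx\varepsilon^{-\gamma}$ unknowns. We give a deterministic multilevel regularized Newton method that finds an approximate second-order stationary point, from any initial point, with work $\tilde{\mathcal O}(N+N^{1/4}\varepsilon^{-3/2})$ in place of $N\varepsilon^{-3/2}$. The finest level is evaluated once. We also prove a lower bound for randomized methods that matches up to polylogarithmic factors, both in total and level by level. Consequently, the whole minimization can be done for roughly the price of one fine gradient if and only if $\gamma\ge2$. This includes non-convex semilinear elliptic energies in two and three dimensions, with no non-degeneracy assumption.

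**Key words.** Multilevel methods, Newton-type methods, non-convex optimization, lower complexity bounds

**MSC codes.** 90C26, 90C60, 65N55

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, possibly finite-dimensional, and let $\Phi:\mathcal H\to\mathbb R$ be twice continuously differentiable. We study the problem
$$\min_{x\in\mathcal H}\ f(x):=\tfrac12\|x\|^2+\Phi(x).\tag{1.1}$$
The term $\Phi$ need not be convex or small. It is of lower order, meaning that its derivatives are controlled by a seminorm weaker than $\|\cdot\|$. Semilinear elliptic energies and regularized non-linear least-squares problems have this form. We seek an *$\varepsilon$-stationary point*, that is, a point with $\|\nabla f(x)\|\le\varepsilon$.

The Cubic Newton method [14] finds such a point in $\mathcal O(\varepsilon^{-3/2})$ iterations, which is optimal for general functions with Lipschitz continuous Hessians [5]. If the discretization has $N$ unknowns, the resulting work bound is $N\varepsilon^{-3/2}$, even with ideal linear algebra. For linear elliptic problems, in contrast, full multigrid reaches the accuracy of the discretization at the cost of a few fine-level residuals. This is known as *textbook multigrid efficiency* [3].

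Multilevel optimization aims to bring such savings to non-linear problems. Its global non-convex theory shows that coarse steps do not spoil the iteration count, but not that they lower the order of the work. *The purpose of this paper is to find the least total work with which a hierarchy of subspaces can deliver a stationary point of (1.1), and to attain it with Newton steps whose dimension does not depend on $N$ or $\varepsilon$.*

### 1.1. Conventional Multilevel Bounds and other Related Work

Multilevel optimization goes back to Brandt [2] and Nash [13]. Gratton, Sartenaer and Toint [11] proved an $\mathcal O(\varepsilon^{-2})$ iteration bound for recursive trust-region methods, and Calandra et al. [4] obtained $\mathcal O(\varepsilon^{-3/2})$ with second-order coarse models.

Our starting point is the regularized multilevel method of Tsipinakis and Parpas [17],
$$x_{k+1}=x_k-P_k(B_k+\alpha_kI)^{-1}R_k\nabla f(x_k),\qquad B_k\approx R_k\nabla^2f(x_k)P_k .$$
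Its non-convex complexity lies between $\varepsilon^{-2}$ and $\varepsilon^{-3/2}$, and its convex rate is $\mathcal O(k^{-2})$. A coarse step is accepted only if it passes a test on the full gradients at $x_k$ and $x_{k+1}$. Otherwise a fine Newton step is taken. Tsipinakis and Voigt [18] removed the test at $x_{k+1}$ in the convex case. These results assume nothing about how well the coarse spaces approximate the problem, and none gives a non-convex work bound below $N\varepsilon^{-3/2}$.

Work bounds of multigrid type are classical near a non-degenerate solution [12, 21]. They are also available for linearly convergent iterations [19] and for convex objectives [15]. Here the stationary points may be degenerate, and the number of steps needed may really be of order $\varepsilon^{-3/2}$.

Our method combines several known devices:

- the global Lyapunov–Schmidt reduction [1];
- cubic regularization with inexact derivatives [6, 16];
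- Brandt's frozen $\tau$-corrections [3], whose analysis resembles that of auxiliary functions with similar Hessians [7];
- a final two-grid step in the spirit of Xu [21].

The cost model is that of multilevel Monte Carlo [9, 10]. The lower bound follows the sequential hiding principle of [5]. The closest construction is that of Wu et al. [20], who use a tree of hidden centres on growing scales to bound gradient and Hessian queries in logarithmic dimension. We need in addition that the stationary points lie in a ball of polylogarithmic radius, and that polynomially many coarse evaluations make no progress.

### 1.2. Contributions

Suppose that level $\ell$ has approximation error $\eta_\ell$ and about $\eta_\ell^{-\gamma}$ unknowns. For linear finite elements in dimension $d$, $\eta_\ell$ is proportional to the mesh size and $\gamma=d$.

1. We give a deterministic method that keeps the $\mathcal O(\varepsilon^{-3/2})$ and $\mathcal O(k^{-2})$ rates without trial steps or fine Newton steps. Its work on non-convex problems is $\tilde{\mathcal O}(\varepsilon^{-\gamma}+\varepsilon^{-3/2-\gamma/4})$ (Theorem 3.7).
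2. We prove that this is optimal up to polylogarithmic factors, even for randomized methods using derivatives of all orders (Theorem 4.5). The constants of the hard instances are polylogarithmic in $1/\varepsilon$, and the upper bound is polynomial in these constants.
3. We identify how often each level must be visited. Up to polylogarithmic factors, $\min\{\varepsilon^{-3/2},\eta_\ell^2\varepsilon^{-2}\}$ evaluations above level $\ell$ are necessary and sufficient when $\eta_\ell^2\gtrsim\varepsilon$. A single one suffices when $\eta_\ell^2\ll\varepsilon$.
4. Textbook efficiency, up to logarithms, therefore holds exactly when $\gamma\ge2$. Additional smoothness does not lower this threshold. For $\gamma=2$, two levels are not enough.

Section 2 describes the method and Section 3 analyzes it. Section 4 contains the lower bounds, and Section 5 treats two applications.

## 2. The Regularized Multilevel Algorithm

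Let $V_0\subseteq V_1\subseteq\cdots$ be subspaces of $\mathcal H$ with finite dimensions $N_\ell\ge1$, and put $n:=N_0$. The restriction $R_\ell$ is the orthogonal projection onto $V_\ell$. We write $Q_\ell:=R_\ell-R_0$ and denote its range by $W_\ell$.

An *evaluation on level $\ell$* computes $R_\ell\nabla f(x)$ or $R_\ell\nabla^2f(x)a$ for some $x,a\in V_\ell$. Its *work* is $N_\ell$. The point $x$ must itself belong to $V_\ell$, so restricting a gradient taken at a fine point does not count as a coarse evaluation.

The iterates of the method lie in $V_0$. A point $v\in V_0$ is lifted to level $\ell$ by $m$ smoothing steps, which leave its coarse component unchanged:
$$x^0=v,\quad x^{i+1}=x^i-Q_\ell\nabla f(x^i),\qquad \hat x_\ell(v):=x^m,\quad g_\ell(v):=R_0\nabla f(\hat x_\ell(v)).\tag{2.1}$$
The prolongation is smoothed in the same way. Starting from the inclusion $P^0:V_0\to\mathcal H$, and with $\hat x=\hat x_\ell(v)$, set
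$$P^{i+1}=P^i-Q_\ell\nabla^2f(\hat x)P^i,\qquad B_\ell(v):=(P^m)^*\nabla^2f(\hat x)P^m.\tag{2.2}$$
Computing $g_\ell(v)$ takes $m+1$ evaluations on level $\ell$. The $n\times n$ Galerkin matrix $B_\ell(v)$ takes $n(m+1)$ more.

Three levels $p\le q\le F$ play a special role. Level $p$ is accurate enough for the Hessian and is used at every iteration. Level $q$ is accurate enough for the gradient. It enters through the sum $g_q=g_p+\sum_{\ell=p+1}^q(g_\ell-g_{\ell-1})$, in which each difference stays frozen until the iterate has moved a distance $r_\ell$. Level $F$ is needed only for the output.

Given $\bar g_k$ and $\bar B_k$, the step $d_k\in V_0$ is a global minimizer of $\langle\bar g_k,d\rangle+\frac12\langle\bar B_kd,d\rangle+\frac{L_\varphi}{3}\|d\|^3$. By [6, Theorem 3.1], it is characterized as the regularized Newton step
$$(\bar B_k+\alpha_kI)d_k=-\bar g_k,\qquad \bar B_k+\alpha_kI\succeq0,\qquad\alpha_k=L_\varphi\|d_k\|.\tag{2.3}$$

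> **Algorithm 1.** Regularized multilevel algorithm with frozen corrections
>
> Input: $x_0\in\mathcal H$ and the parameters in (3.6) and (3.7). Set $v_0=R_0x_0$.
>
> For $k=0,1,\dots$:
>
> 1. For $\ell=p+1,\dots,q$: if $k=0$ or $\|v_k-\bar v_\ell\|>r_\ell$, set $\bar v_\ell=v_k$ and $\tau_\ell=g_\ell(v_k)-g_{\ell-1}(v_k)$.
> 2. Set $\bar g_k=g_p(v_k)+\sum_{\ell=p+1}^q\tau_\ell$ and $\bar B_k=B_p(v_k)$.
> 3. Compute $d_k$ from (2.3) and set $v_{k+1}=v_k+d_k$.
> 4. If $\|d_k\|<r$, set $\hat x=\hat x_q(v_{k+1})$ and return $x^+=\hat x-Q_F\nabla f(\hat x)$.

## 3. Convergence Analysis

Let $|\cdot|$ be a seminorm on $\mathcal H$ with $|x|\le\|x\|$. Its dual is $|g|_*:=\sup\{\langle g,a\rangle:|a|\le1\}$, and $\|g\|\le|g|_*$. We allow the index $\ell=\infty$, with $V_\infty=\mathcal H$ and $R_\infty=I$.

### 3.1. Assumptions and basic estimates

**Assumption 1.** There are $G,M,L\ge1$ such that, for all $x,y,a\in\mathcal H$,
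$$|\nabla\Phi(x)|_*\le G,\qquad|\nabla^2\Phi(x)a|_*\le M|a|,\qquad\|\nabla^2\Phi(x)-\nabla^2\Phi(y)\|\le L|x-y|.$$

It follows that $|\nabla\Phi(x)-\nabla\Phi(y)|_*\le M|x-y|$ and that $f^*:=\inf f\ge f(0)-G^2/2$.

**Assumption 2.** For all $x$ and $\ell$ we have $|x-R_\ell x|\le\eta_\ell\|x\|$, where $\eta_\ell:=2^{-\ell}(2M)^{-1/2}$.

**Assumption 3.** There are $\gamma,c_1>0$ such that $N_\ell\le c_1\eta_\ell^{-\gamma}$ for all $\ell$.

The factor $(2M)^{-1/2}$ only determines where the hierarchy starts. A hierarchy with errors $\mathcal O(2^{-\ell})$ and dimensions $\mathcal O(2^{\gamma\ell})$ satisfies both assumptions once its first $\mathcal O(1+\log M)$ levels are dropped, and then $c_1$ does not depend on $M$.

For $a=(I-R_\ell)g$ we have $|a|\le\eta_\ell\|a\|$ and $\|a\|^2=\langle g,a\rangle\le|g|_*|a|$. The same holds for $a=Q_\ell g$ with $\eta_0$ in place of $\eta_\ell$. Hence
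$$\|(I-R_\ell)g\|\le\eta_\ell|g|_*,\quad|(I-R_\ell)g|\le\eta_\ell^2|g|_*,\quad\|Q_\ell g\|\le\eta_0|g|_*,\quad|Q_\ell g|\le\eta_0^2|g|_*.\tag{3.1}$$
Since $M\eta_0^2=\frac12$, we also have
$$\tfrac12\|w\|^2\le\langle\nabla^2f(x)w,w\rangle\le\tfrac32\|w\|^2\qquad(x\in\mathcal H,\ w\in W_\infty).\tag{3.2}$$
Thus, for $v\in V_0$ and $0\le\ell\le\infty$, the function $f$ has a unique minimizer $x_\ell(v)$ on $v+W_\ell$.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. For $v,v'\in V_0$,*
$$|x_\ell(v)-x_\ell(v')|\le2\|v-v'\|,\qquad|x_\ell(v)-x_\infty(v)|\le2G\eta_\ell^2,\qquad|\hat x_\ell(v)-x_\ell(v)|\le2^{-m}G.$$

*Proof.* The optimality condition says that $x_\ell(v)$ is a fixed point of $T(x):=v-Q_\ell\nabla\Phi(x)$. By (3.1), $|T(x)-T(y)|\le\eta_0^2M|x-y|=\frac12|x-y|$. This gives the first bound. Next,
$$x_\ell-x_\infty=-Q_\ell\big(\nabla\Phi(x_\ell)-\nabla\Phi(x_\infty)\big)+(I-R_\ell)\nabla\Phi(x_\infty),$$
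so $|x_\ell-x_\infty|\le\frac12|x_\ell-x_\infty|+G\eta_\ell^2$. Finally, (2.1) reads $x^{i+1}=T(x^i)$, and $|x^0-x_\ell|\le\eta_0^2G\le G$. ∎

For $a\in V_0$, let $P_\ell(x)a$ be the minimizer of $u\mapsto\langle\nabla^2f(x)u,u\rangle$ on $a+W_\ell$. Put $S_\ell(x):=P_\ell(x)^*\nabla^2f(x)P_\ell(x)$ and $\omega^2:=1+2M$.

**Lemma 3.2.** *Let Assumptions 1 and 2 hold. Then*
$$\|S_\ell(x)-S_\ell(y)\|\le\omega^2L|x-y|,\quad\|S_\ell(x)-S_\infty(x)\|\le6M^2\eta_\ell^2,\quad\|B_\ell(v)-S_\ell(\hat x_\ell(v))\|\le3M4^{-m}.$$

*Proof.* Let $a\in V_0$ be a unit vector. The optimality condition for $P=P_\ell(x)$ is
$$Pa=a-Q_\ell\nabla^2\Phi(x)Pa.\tag{3.3}$$
By (3.1) we get $|Pa|\le2$, and then $\|Pa-a\|\le2M\eta_0=\sqrt{2M}$. As $Pa-a\perp a$, it follows that $\|Pa\|\le\omega$. By minimality,
$$\langle S_\ell(y)a,a\rangle\le\langle\nabla^2f(y)Pa,Pa\rangle\le\langle S_\ell(x)a,a\rangle+\omega^2L|x-y|.$$
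Exchanging $x$ and $y$ proves the first bound.

For $u\in a+W_\ell$, optimality and (3.2) give
$$0\le\langle\nabla^2f(x)u,u\rangle-\langle S_\ell(x)a,a\rangle=\langle\nabla^2f(x)(u-Pa),u-Pa\rangle\le\tfrac32\|u-Pa\|^2.\tag{3.4}$$
Apply (3.4) on level $\infty$ to $u=R_\ell P_\infty a$, which lies in $a+W_\ell$. By (3.3) and (3.1),
$$\|u-P_\infty a\|=\|(I-R_\ell)\nabla^2\Phi(x)P_\infty a\|\le2M\eta_\ell .$$
Since $\langle S_\infty a,a\rangle\le\langle S_\ell a,a\rangle\le\langle\nabla^2f(x)u,u\rangle$, the second bound follows.

Finally, (2.2) is the fixed-point iteration for (3.3) at $x=\hat x_\ell(v)$. For $w\in W_\ell$ we have $\|Q_\ell\nabla^2\Phi(x)w\|\le\eta_0M|w|\le\frac12\|w\|$. Hence $\|P^ma-Pa\|\le2^{-m}\sqrt{2M}$, and (3.4) gives the third bound. ∎

Define the *reduced functions* $\varphi_\ell(v):=f(x_\ell(v))$ and $\varphi:=\varphi_\infty$ on $V_0$. By (3.2) and the implicit function theorem, $x_\ell(\cdot)$ is continuously differentiable. Its derivative solves (3.3), so it equals $P_\ell(x_\ell(v))$. Therefore
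$$\nabla\varphi_\ell(v)=v+R_0\nabla\Phi(x_\ell(v)),\qquad\nabla^2\varphi_\ell(v)=S_\ell(x_\ell(v)),\qquad\nabla\varphi(v)=\nabla f(x_\infty(v)).\tag{3.5}$$
Set
$$L_\varphi:=2\omega^2L,\qquad K:=L_\varphi G+6M^2,\tag{3.6}$$
and note that $K\ge2G\max\{M,L\}$.

**Corollary 3.3.** *Let Assumptions 1 and 2 hold. Then $\nabla^2\varphi$ is $L_\varphi$-Lipschitz, and at every point of $V_0$,*
$$\|\nabla\varphi_\ell-\nabla\varphi\|,\ \|\nabla^2\varphi_\ell-\nabla^2\varphi\|\le K\eta_\ell^2,\qquad\|g_\ell-\nabla\varphi_\ell\|,\ \|B_\ell-\nabla^2\varphi_\ell\|\le2^{-m}K.$$

*Proof.* Insert Lemmas 3.1 and 3.2 into (3.5), using $g_\ell(v)=v+R_0\nabla\Phi(\hat x_\ell(v))$. The Lipschitz constant is at most $2\omega^2L$. The four errors are at most $2MG\eta_\ell^2$, $(2\omega^2LG+6M^2)\eta_\ell^2$, $2^{-m}MG$ and $2^{-m}\omega^2LG+3M4^{-m}$, respectively. ∎

The error $\eta_\ell$ enters Corollary 3.3 squared, and it controls the Hessians as well as the gradients. These two facts are the source of the savings.

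### 3.2. The Non-Convex Case

For $\varepsilon\in(0,1]$ we choose
$$\begin{gathered}
p:=\min\Big\{\ell:K\eta_\ell^2\le\tfrac{\sqrt{L_\varphi\varepsilon}}{24}\Big\},\qquad q:=\min\Big\{\ell:K\eta_\ell^2\le\tfrac{\varepsilon}{144}\Big\},\qquad F:=\min\Big\{\ell\ge q:G\eta_\ell\le\tfrac\varepsilon2\Big\},\\
J:=q-p+1,\qquad m:=\Big\lceil\log_2\tfrac{288JK}{\varepsilon}\Big\rceil,\qquad r_\ell:=\frac{\varepsilon}{720JK\eta_\ell^2},\qquad r:=\frac12\sqrt{\frac{\varepsilon}{L_\varphi}}.
\end{gathered}\tag{3.7}$$
Then $p\le q$. For small $\varepsilon$, the numbers $\eta_p,\eta_q,\eta_F$ are of order $\varepsilon^{1/4},\varepsilon^{1/2},\varepsilon$.

**Lemma 3.4.** *Let Assumptions 1 and 2 hold. At every iteration of Algorithm 1,*
$$\|\bar g_k-\nabla\varphi(v_k)\|\le\tfrac1{12}L_\varphi r^2,\qquad\|\bar B_k-\nabla^2\varphi(v_k)\|\le\tfrac16L_\varphi r.$$

*Proof.* The vector $\bar g_k$ contains fewer than $2J$ terms $g_\ell$. Replacing each by $\nabla\varphi_\ell$ changes it by at most $2J2^{-m}K\le\varepsilon/144$.

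By Corollary 3.3, $\|\nabla^2(\varphi_\ell-\varphi_{\ell-1})\|\le5K\eta_\ell^2$ everywhere. After step 1 we have $\|v_k-\bar v_\ell\|\le r_\ell$. Moving all arguments from $\bar v_\ell$ to $v_k$ therefore changes the sum by at most $\sum_\ell5K\eta_\ell^2r_\ell\le\varepsilon/144$.

The sum now telescopes to $\nabla\varphi_q(v_k)$, which is within $\varepsilon/144$ of $\nabla\varphi(v_k)$. The total error is at most $\varepsilon/48=L_\varphi r^2/12$. For the Hessian, $K\eta_p^2+2^{-m}K\le\sqrt{L_\varphi\varepsilon}/12=L_\varphi r/6$. ∎

**Lemma 3.5.** *Let Assumptions 1 and 2 hold. If $\|d_k\|\ge r$, then $\varphi(v_{k+1})\le\varphi(v_k)-\frac16L_\varphi\|d_k\|^3$. If $\|d_k\|<r$, then*
$$\|\nabla\varphi(v_{k+1})\|\le\tfrac7{16}\varepsilon,\qquad\nabla^2\varphi(v_{k+1})\succeq-\tfrac{13}{12}\sqrt{L_\varphi\varepsilon}\,I.$$

*Proof.* By (2.3),
$$\langle\bar g_k,d_k\rangle+\tfrac12\langle\bar B_kd_k,d_k\rangle=-\tfrac12\langle(\bar B_k+\alpha_kI)d_k,d_k\rangle-\tfrac12\alpha_k\|d_k\|^2\le-\tfrac12L_\varphi\|d_k\|^3.$$
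Taylor's formula and Lemma 3.4 then give
$$\varphi(v_{k+1})-\varphi(v_k)\le L_\varphi\big(-\tfrac12\|d_k\|^3+\tfrac16\|d_k\|^3+\tfrac1{12}r^2\|d_k\|+\tfrac1{12}r\|d_k\|^2\big),$$
which proves the first claim.

If $\|d_k\|<r$, then $\|\bar g_k+\bar B_kd_k\|\le L_\varphi r^2$ and $\bar B_k\succeq-L_\varphi rI$. Hence
$$\|\nabla\varphi(v_{k+1})\|\le\big(1+\tfrac1{12}+\tfrac16+\tfrac12\big)L_\varphi r^2,\qquad\nabla^2\varphi(v_{k+1})\succeq-\big(1+\tfrac16+1\big)L_\varphi rI.$$
It remains to insert the value of $r$. ∎

**Theorem 3.6.** *Let Assumptions 1 and 2 hold, let $x_0\in\mathcal H$ and $\varepsilon\in(0,1]$, and put $\Delta:=f(x_0)-f^*$. Algorithm 1 returns a point $x^+\in V_F$ with*
$$\|\nabla f(x^+)\|\le\varepsilon,\qquad\nabla^2f(x^+)\succeq-2\sqrt{L_\varphi\varepsilon}\,I.$$
*It performs at most $1+48\Delta\sqrt{L_\varphi}\,\varepsilon^{-3/2}$ iterations, and it computes $\tau_\ell$ at most $1+17280JK\Delta\,\eta_\ell^2\varepsilon^{-2}$ times.*

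*Proof.* We have $\varphi(v_0)\le f(x_0)$ and $\varphi\ge f^*$. By Lemma 3.5, the steps with $\|d_k\|\ge r$ satisfy $\sum\|d_k\|^3\le6\Delta/L_\varphi$. Their number is thus at most $6\Delta/(L_\varphi r^3)=48\Delta\sqrt{L_\varphi}\,\varepsilon^{-3/2}$. Their total length is at most $6\Delta/(L_\varphi r^2)=24\Delta/\varepsilon$. Between two computations of $\tau_\ell$ the iterates travel more than $r_\ell$, which gives the second count.

Let $v$ be the last iterate, and put $\tilde x:=x_\infty(v)$ and $\sigma:=2G\eta_q^2+2^{-m}G$. By Lemma 3.1, $|\hat x-\tilde x|\le\sigma$. Moreover, $\max\{M,L\}\,\sigma\le K(\eta_q^2+2^{-m})\le\varepsilon/72$. Since $x^+=v-Q_F\nabla\Phi(\hat x)$,
$$x^+-\tilde x=-Q_F\big(\nabla\Phi(\hat x)-\nabla\Phi(\tilde x)\big)+(I-R_F)\nabla\Phi(\tilde x).$$
From (3.1) we obtain $\|x^+-\tilde x\|\le M\sigma+\varepsilon/2$ and $|x^+-\tilde x|\le\sigma/2+G\eta_F^2\le\sigma$. Using (3.5),
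$$\|\nabla f(x^+)\|\le\|\nabla\varphi(v)\|+\|x^+-\tilde x\|+M|x^+-\tilde x|\le\big(\tfrac7{16}+\tfrac12+\tfrac2{72}\big)\varepsilon\le\varepsilon .$$
For any $u\in\mathcal H$, the definition of $S_\infty$ gives
$$\langle\nabla^2f(\tilde x)u,u\rangle\ge\langle\nabla^2\varphi(v)R_0u,R_0u\rangle\ge-\tfrac{13}{12}\sqrt{L_\varphi\varepsilon}\,\|u\|^2 .$$
The Hessian bound follows because $\|\nabla^2f(x^+)-\nabla^2f(\tilde x)\|\le L\sigma\le\varepsilon/72$. ∎

From now on, $\lesssim$ hides a factor that is polynomial in $G,M,L,\Delta$ and otherwise depends only on $\gamma$ and $c_1$. The symbol $\tilde{\mathcal O}$ also hides powers of $\log(2/\varepsilon)$.

**Theorem 3.7.** *Let Assumptions 1–3 hold. The work $\mathcal W$ of Algorithm 1 satisfies*
$$\mathcal W-N_F\lesssim\big(\varepsilon^{-3/2-\gamma/4}+\varepsilon^{-1-\gamma/2}\big)\log^3(2/\varepsilon),\qquad N_F\lesssim\varepsilon^{-\gamma}.\tag{3.8}$$
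*In particular, $\mathcal W=\tilde{\mathcal O}(\varepsilon^{-\gamma}+\varepsilon^{-3/2-\gamma/4})$. The number of evaluations on levels above $\ell$ is $\tilde{\mathcal O}(\min\{\varepsilon^{-3/2},\eta_\ell^2\varepsilon^{-2}\})$ if $\ell<q$, and at most one if $\ell\ge q$.*

*Proof.* By the minimality in (3.7), $\eta_p^{-1}\lesssim\varepsilon^{-1/4}$, $\eta_q^{-1}\lesssim\varepsilon^{-1/2}$ and $\eta_F^{-1}\lesssim\varepsilon^{-1}$. Also $\eta_p\le\varepsilon^{1/4}$, $n\lesssim1$ and $m,J\lesssim\log(2/\varepsilon)$.

By Theorem 3.6, step 2 costs $\lesssim m\,\varepsilon^{-3/2}\eta_p^{-\gamma}$ over the whole run. The computations of $\tau_\ell$ cost $\lesssim mJ(\eta_\ell^{-\gamma}+\eta_\ell^{2-\gamma}\varepsilon^{-2})$. Here $\varepsilon^{1/2}\lesssim\eta_\ell\le\varepsilon^{1/4}$, and a power of $\eta_\ell$ is largest at one end of this range. So the bracket is $\lesssim\varepsilon^{-3/2-\gamma/4}+\varepsilon^{-1-\gamma/2}$. There are fewer than $J$ such levels, and step 4 costs $mN_q+N_F$. This proves (3.8). The simpler bound follows from $1+\frac\gamma2=\frac23(\frac32+\frac\gamma4)+\frac13\gamma$.

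The run makes $\tilde{\mathcal O}(\varepsilon^{-3/2})$ evaluations in all. This settles the case $\ell<p$, where $\sqrt\varepsilon\lesssim\eta_\ell^2$. For $\ell\ge p$, only step 4 and the corrections $\tau_j$ with $j>\ell$ use levels above $\ell$. Their counts are given by Theorem 3.6, and $\varepsilon\lesssim\eta_\ell^2$ when $\ell<q$. ∎

For $\gamma>2$ and fixed constants, the first bound in (3.8) is $o(\varepsilon^{-\gamma})$. The entire non-convex search is then of lower order than the one fine gradient in step 4.

### 3.3. The Convex Case

For convex $f$ and $\varepsilon=2^{-j}$, we run Algorithm 1 with the tolerances $1,\frac12,\dots,\varepsilon$. Each run starts from the last coarse iterate of the previous one, and only the final run forms $x^+$.

**Theorem 3.8.** *Let $f$ be convex and let Assumptions 1–3 hold. The restarted method reaches $f(x^+)-f^*\le3G\varepsilon$ after $\mathcal O\big(\sqrt{L_\varphi}(\Delta+G\varepsilon^{-1/2})\big)$ iterations. Its work is $N_F+\tilde{\mathcal O}(\varepsilon^{-1/2-\gamma/4}+\varepsilon^{-\gamma/2})$.*

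*Proof.* Being convex, continuous and coercive, $f$ has a minimizer $x^*$. Since $\|x\|\le G+\|\nabla f(x)\|$ for all $x$, convexity gives
$$f(x)-f^*\le\|\nabla f(x)\|\,\|x-x^*\|\le3G\|\nabla f(x)\|\qquad\text{whenever }\|\nabla f(x)\|\le1 .$$
This proves the accuracy claim. By Lemma 3.5, the run with tolerance $\varepsilon'\le\frac12$ starts from a point $v$ with $\|\nabla f(x_\infty(v))\|\le\varepsilon'$. So Theorem 3.6 applies to it with $x_0=x_\infty(v)$ and with $\Delta$ replaced by $3G\varepsilon'$. Insert this into the counts in the proof of Theorem 3.7 and sum over the tolerances. ∎

Thus the $\mathcal O(k^{-2})$ rate of [17, 18] is obtained with Newton systems of dimension $n$ only.

## 4. Lower Bounds with Random Instances

Lower bounds require that the weak seminorm is not smaller than the dimensions of the hierarchy suggest.

**Assumption 4.** There are an orthonormal sequence $e_1,e_2,\dots$ in $\mathcal H$ and $c_0>0$ such that $|x|^2\ge c_0^2\sum_ii^{-2/\gamma}\langle e_i,x\rangle^2$ for all $x$.

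Let $\mathcal F(\Lambda)$ be the class of functions (1.1) that satisfy Assumption 1 with $G=M=L=\Lambda$. On this class, $f(0)-f^*\le\Lambda^2/2$.

We grant the methods more than in Section 2. An *evaluation on a subspace $V$* at $x\in V$ returns $f(x)$ and all existing derivatives of $f|_V$ at $x$. Methods may be randomized, their other computations are free, and they may output any point. Given $V$, we call evaluations on $V$ *coarse* and evaluations on $\mathcal H$ *fine*.

### 4.1. The hard instances

The notation of this construction is independent of Sections 2 and 3. Fix $\varepsilon\in(0,\frac14]$, $\delta\in[\varepsilon,\sqrt\varepsilon]$, $\beta\ge1$, and a subspace $V$ with $\dim V\le\delta^{-\gamma/2}$. Put
$$D:=\Big\lceil\log_2\frac{2\delta}{\varepsilon^2}\Big\rceil,\quad b:=\big\lceil\log_2(2^{D+2}\varepsilon^{-\beta-1})\big\rceil,\quad\kappa:=\frac1D,\quad\rho:=\frac\varepsilon\delta,\quad\rho_j:=\rho^{j/D}.$$
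Then $D\ge3$, both $D$ and $b$ are $\mathcal O(\log(1/\varepsilon))$, and $\delta\le\sqrt\varepsilon\le\rho\le1$. Moreover $\varepsilon\rho/4\le2^{-D}\le\rho^2\delta\le\rho^3$. Hence, for $0\le j\le D$,
$$2^{-j}\le\rho_j^3,\qquad2^{-j}/\rho_j\ge\varepsilon/4,\qquad\rho_j^2\ge\varepsilon.\tag{4.1}$$

The instance works like a binary counter. Every node of a binary tree has a hidden key. The keys of two siblings reveal the key of their parent, while the key of a leaf is revealed only by a fine evaluation.

The nodes are the words $\nu$ over $\{0,1\}$ of length $|\nu|\le D$, with root $\emptyset$. The keys $\theta_\nu\in\{\pm1\}^b$ are independent and uniform. A vector $y\in\mathbb R^{n'}$, $n':=(2D+1)b$, is divided into blocks of size $b$: one for the root and two for each depth $j\ge1$. Node $\nu$ reads the block $y_\nu$ determined by its length and its last letter. Many nodes therefore share a block.

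Fix smooth non-increasing functions $a,c:\mathbb R\to[0,1]$ such that

- $a=1$ on $(-\infty,\frac14]$ and $a=0$ on $[\frac12,\infty)$;
- $c'\le-1$ on $[\frac14,\frac12]$ and $c=0$ on $[\frac34,\infty)$.

Let
$$s_\nu:=\|y_\nu/\rho_{|\nu|}-\theta_\nu\|^2,\qquad a_\nu:=a(s_\nu),\qquad c_\nu:=c(s_\nu),\qquad h_\nu:=\exp(-s_\nu/b).$$
For $\zeta\in\mathbb R$ define, from the leaves upward,
$$U_\nu:=(1-\kappa)\big[a_\nu+(1-a_\nu)Y_\nu\big]+\kappa c_\nu,\qquad
Y_\nu:=\begin{cases}\zeta h_\nu,&|\nu|=D,\\[2pt] \frac{1-\kappa}2\big[U_{\nu0}+a_{\nu0}U_{\nu1}\big]+\kappa a_{\nu0}a_{\nu1}h_\nu,&|\nu|<D.\end{cases}\tag{4.2}$$
If $\zeta\in[0,1]$, then all $U_\nu$ and $Y_\nu$ lie in $[0,1]$.

To unfold the recursion, set $\lambda:=(1-\kappa)^2/2$, $\bar a_\nu:=(1-\kappa)a_\nu+\kappa c_\nu$, and
$$\begin{gathered}E_\nu:=\tfrac{1-\kappa}2(\bar a_{\nu0}+a_{\nu0}\bar a_{\nu1})+\kappa a_{\nu0}a_{\nu1}h_\nu,\\ \pi_\emptyset:=(1-\kappa)(1-a_\emptyset),\qquad\pi_{\nu0}:=\pi_\nu(1-a_{\nu0}),\qquad\pi_{\nu1}:=\pi_\nu a_{\nu0}(1-a_{\nu1}).\end{gathered}$$
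For $|\nu|<D$ we have $Y_\nu=E_\nu+\lambda[(1-a_{\nu0})Y_{\nu0}+a_{\nu0}(1-a_{\nu1})Y_{\nu1}]$. Hence $U_\emptyset=U^0+\zeta U^1$, where
$$U^0:=\bar a_\emptyset+\sum_{j<D}\lambda^j\sum_{|\nu|=j}\pi_\nu E_\nu,\qquad U^1:=\lambda^D\sum_{|\nu|=D}\pi_\nu h_\nu.\tag{4.3}$$

Next, fix smooth even functions $\psi,\chi$ that vanish on $[-1,1]$, are non-decreasing on $[0,\infty)$, and satisfy $\psi'(t)=1$ and $\chi'(t)=t$ for $t\ge2$. Let $A:=C_0Db$ for a large absolute constant $C_0$. With $j(i)$ denoting the depth of the block that contains coordinate $i$, put
$$\Gamma(y):=\sum_{i=1}^{n'}\Big[A\rho_{j(i)}^3\psi\big(y_i/\rho_{j(i)}\big)+\chi(y_i)\Big],\qquad\zeta(z):=\frac\rho{2\delta}\sin\frac z{A\rho}.$$

Finally, choose a unit vector $e\perp V$ in the span of $e_{n'+1},\dots,e_{n'+\dim V+1}$. For $x\in\mathcal H$, set $y_i:=\langle e_i,x\rangle$ and $z:=\sqrt\delta\,\langle e,x\rangle$. The instance is
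$$f(x):=\tfrac12\|x\|^2+\Psi(y,z),\qquad\Psi:=\Gamma(y)-\tfrac12\|y\|^2-Az-A\big[U^0(y)+\zeta(z)U^1(y)\big].\tag{4.4}$$

**Lemma 4.1.** *Let Assumption 4 hold. There is $C=C(\gamma,c_0,\beta)$ such that $f\in\mathcal F(\Lambda_\varepsilon)$ for every choice of keys, where $\Lambda_\varepsilon:=C\log^C(1/\varepsilon)$. If $\delta=\varepsilon$, then the derivative of $\Psi$ of each fixed positive order has a polylogarithmic bound.*

*Proof.* Below, $C_i$ denotes constants depending only on $i$. The $i$-th derivatives of $a_\nu,c_\nu,h_\nu$ have norm at most $C_i\rho_{|\nu|}^{-i}$.

For $|\nu|=j$, the product $\pi_\nu E_\nu$ has $j+2$ factors: $E_\nu$ and one factor for each prefix of $\nu$. The two factors $1-a_{\mu0}$ and $a_{\mu0}(1-a_{\mu1})$ that may follow a prefix $\mu$ are non-negative, and their sum is at most one.

By the product rule, an $i$-th derivative is a sum over $(j+2)^i$ assignments of derivatives to positions. Fix an assignment, bound the derivative of $E_\nu$ uniformly in $\nu$, and sum over the letters of $\nu$ from last to first. A position without derivatives contributes at most $1$. A position with $l\ge1$ derivatives contributes at most $C_l\rho_{j+1}^{-l}$. The same argument applies to $\pi_\nu h_\nu$ at the leaves. Since $\lambda\le\frac12$, we obtain
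$$\|\nabla^iU^0\|\le C_iD^i\sum_{j=0}^D2^{-j}\rho_j^{-i},\qquad\|\nabla^iU^1\|\le C_iD^i\delta\rho^{2-i},\qquad0\le U^1\le\delta.\tag{4.5}$$

For $i\le3$, the first bound is $\mathcal O(D^4)$ by (4.1). Since $|\zeta^{(l)}|\le\rho^{1-l}/\delta$, the $i$-th derivative of $\zeta U^1$ is at most $C_iD^i\rho^{3-i}$. The function $\Gamma-\frac12\|y\|^2$ is separable, and the $i$-th derivatives of its terms are at most $C_i(A\rho_j^{3-i}+1)$ for $i\ge1$. So $\nabla\Psi$, $\nabla^2\Psi$ and $\nabla^3\Psi$ have polylogarithmic bounds. If $\delta=\varepsilon$, then all $\rho_j=1$, and the same holds at every order.

The vectors $e_1,\dots,e_{n'},e$ involve only indices up to $(n'+2)\delta^{-\gamma/2}$. Assumption 4 therefore gives $\|y\|\le c_0^{-1}(n')^{1/\gamma}|x|$ and $|z|\le c_0^{-1}(n'+2)^{1/\gamma}|x|$. The chain rule now yields Assumption 1. ∎

The next lemma shows that a stationary point cannot be found without the key of the root.

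**Lemma 4.2.** *If $C_0$ is large enough, then $\|\nabla f(x)\|\le\varepsilon$ implies $s_\emptyset<\frac14$.*

*Proof.* Let $\|\nabla f(x)\|\le\varepsilon$. We have $\langle\nabla f(x),e\rangle=z/\sqrt\delta-A\sqrt\delta\,(1+\zeta'(z)U^1)$. Using $|\zeta'|\le1/(2A\delta)$ and (4.5),
$$\Big|\frac z{A\delta}-1\Big|\le\frac1{2A}+\frac\varepsilon{A\sqrt\delta}\le\frac12 .$$
So $z/(A\rho)$ lies in $[\frac\delta{2\rho},\frac{3\delta}{2\rho}]\subset[0,\frac\pi2]$, and hence $\zeta(z)\in[\frac1{2\pi},\frac34]$.

Suppose that $s_\emptyset\ge\frac14$. We walk down from the root, keeping $s_\nu\ge\frac14$. The walk stops at $\nu$ in any of three situations:

- (a) $s_\nu\le\frac12$;
- (b) $s_\nu>\frac12$ and $\nu$ is a leaf;
- (c) $s_\nu>\frac12$ and $s_{\nu0},s_{\nu1}<\frac14$.

Otherwise it moves to $\nu0$ if $s_{\nu0}\ge\frac14$, and to $\nu1$ if not. Let $\nu$ be the final node and $j=|\nu|$.

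Every proper ancestor $\mu$ of $\nu$ has $a_\mu\equiv0$ near $y$. If the walk moved from $\mu$ to $\mu1$, then $a_{\mu0}\equiv1$ near $y$, so $U_{\mu0}=\bar a_{\mu0}$. If it moved to $\mu0\ne\nu$, then $a_{\mu0}\equiv0$ near $y$, so $U_{\mu1}$ drops out of (4.2). Thus no other node that reads the block $y_\nu$ affects $U_\emptyset$ near $y$. As a function of this block alone, locally,
$$U_\emptyset=\lambda^jU_\nu+\xi a_\nu+\text{const},\qquad Y_\nu=\xi'h_\nu+\text{const},$$
with constants $\xi,\xi'\ge0$. Here $\xi'=\zeta$ in situation (b) and $\xi'=\kappa$ in situation (c). So $U_\emptyset$ depends on $y_\nu$ only through $s_\nu$. Since $a'\le0$ and $Y_\nu\le1$,
$$-\frac{dU_\emptyset}{ds_\nu}\ge\lambda^j\Big[\kappa|c'(s_\nu)|+(1-\kappa)(1-a_\nu)\frac{\xi'h_\nu}b\Big]\ge0.\tag{4.6}$$

Let $u$ be the unit vector in this block that points from $y_\nu$ to $\rho_j\theta_\nu$. Along $u$, the quantity $s_\nu$ decreases at the rate $2\sqrt{s_\nu}/\rho_j\ge1/\rho_j$. Coordinates with $|y_i|>\rho_j$ move toward zero, and the others do not contribute to $\partial_u\Gamma$. Hence $\partial_uf=\partial_u\Gamma-A\,\partial_uU_\emptyset$ is a sum of two non-positive terms.

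**Case 1:** $\|y_\nu\|_\infty\le2\rho_j$. Then $s_\nu\le9b$, so $h_\nu\ge\exp(-9)$. In each of (a), (b), (c), the bracket in (4.6) is at least $c_*/(Db)$ for an absolute constant $c_*>0$. Also $\lambda^j\ge2^{-j}(1-1/D)^{2D}\ge2^{-j}/16$. By (4.1),
$$-\partial_uf\ge\frac{Ac_*}{16Db}\,\frac{2^{-j}}{\rho_j}\ge\frac{C_0c_*}{64}\,\varepsilon>\varepsilon.$$

**Case 2:** $\|y_\nu\|_\infty=|y_i|>2\rho_j$. The $i$-th coordinate of $\rho_j\theta_\nu-y_\nu$ has modulus at least $|y_i|/2$, and all its coordinates have modulus at most $3|y_i|/2$. So $|u_i|\ge1/(3\sqrt b)$, and (4.1) gives $-\partial_uf\ge A\rho_j^2/(3\sqrt b)>\varepsilon$.

Both cases contradict $\|\nabla f(x)\|\le\varepsilon$. ∎

Number the leaves $1,\dots,2^D$ lexicographically. Let $\mathcal K_t$ be the set of nodes whose subtrees contain only leaves numbered at most $t$. We say that $x$ *hits* $\nu$ if $\operatorname{sign}(y_\nu)=\theta_\nu$, with $\operatorname{sign}(0):=1$. Let $f_t$ be obtained from (4.3) and (4.4) by replacing $a_\nu$ and $c_\nu$ with zero for all $\nu\notin\mathcal K_t$.

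**Lemma 4.3.** *Let $0\le t<2^D$. If $x$ hits no node outside $\mathcal K_t$, then $f=f_t$ near $x$. The function $f_t$ depends only on the keys of the nodes in $\mathcal K_{t+1}$, and $f_t|_V$ only on those in $\mathcal K_t$.*

*Proof.* If $x$ does not hit $\nu$, then $s_\nu\ge1$, so $a_\nu$ and $c_\nu$ vanish near $x$. This proves the first claim.

In $U^0$, the function $h_\nu$ occurs only with the factor $a_{\nu0}a_{\nu1}$. This factor survives in $f_t$ only if both children, and hence $\nu$, belong to $\mathcal K_t$. So the part of $f_t$ coming from $U^0$ uses only keys in $\mathcal K_t$. On $V$ we have $z=0$ and $\zeta(z)=0$, which proves the claim about $f_t|_V$.

Now let $\nu$ be a leaf numbered above $t+1$, and let $\mu$ be its last common ancestor with leaf $t+1$. Then $\nu$ lies below $\mu1$, so $\pi_\nu$ contains the factor $a_{\mu0}$. Leaf $t+1$ lies below $\mu0$, so $\mu0\notin\mathcal K_t$. Thus the term of $\nu$ in $U^1$ is absent from $f_t$. ∎

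### 4.2. The number of fine evaluations and the total work

**Theorem 4.4.** *Let Assumption 4 hold. Let $\varepsilon\in(0,\frac14]$, $\delta\in[\varepsilon,\sqrt\varepsilon]$, $\beta\ge1$ and $\dim V\le\delta^{-\gamma/2}$. Suppose that a randomized method makes at most $\varepsilon^{-\beta}$ evaluations, at most $\delta/\varepsilon^2$ of which are fine. On the random function (4.4), which belongs to $\mathcal F(\Lambda_\varepsilon)$, it outputs an $\varepsilon$-stationary point with probability at most $\varepsilon$.*

*Proof.* Fix the random seed of the method. Consider an auxiliary run, with the same budgets enforced, in which each evaluation is answered by $f_t$, where $t$ is the number of earlier fine evaluations. Throughout this run, $t\le\delta/\varepsilon^2<2^D$.

Fix a node $\nu$, and let $t_\nu$ be the least $t$ with $\nu\in\mathcal K_t$. By Lemma 4.3, no answer before that of the $t_\nu$-th fine evaluation depends on $\theta_\nu$. So the points chosen while $t<t_\nu$ are independent of $\theta_\nu$. Counting the output, there are at most $\varepsilon^{-\beta}+1$ of them, and each hits $\nu$ with probability $2^{-b}$. By a union bound over the nodes, the probability that some point hits a node outside the current set $\mathcal K_t$ is at most $2^{D+1}(\varepsilon^{-\beta}+1)2^{-b}\le\varepsilon$.

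Outside this event, Lemma 4.3 and induction show that the true run coincides with the auxiliary run. The root is not in $\mathcal K_t$ for $t<2^D$, so the output has $s_\emptyset\ge1$. By Lemma 4.2, it is not $\varepsilon$-stationary. ∎

Under Assumption 3 we may take $V=V_\ell$ and $\delta=\min\{\sqrt\varepsilon,c_1^{-2/\gamma}\eta_\ell^2\}$, provided that $\delta\ge\varepsilon$. Any method with polynomially many evaluations then needs $\Omega(\min\{\varepsilon^{-3/2},\eta_\ell^2\varepsilon^{-2}\})$ of them above level $\ell$. On $\mathcal F(\Lambda_\varepsilon)$, this matches Theorem 3.7 up to polylogarithmic factors for all $\ell<q$, except for the $\mathcal O(\log\log(1/\varepsilon))$ levels just below $q$.

**Theorem 4.5.** *Let Assumption 4 hold, let $\varepsilon\in(0,\frac14]$, and define $\Lambda_\varepsilon$ with $\beta=2+\gamma$. Fix any nested sequence of non-zero subspaces, and charge each evaluation the dimension of its subspace. A randomized method that finds an $\varepsilon$-stationary point of every $f\in\mathcal F(\Lambda_\varepsilon)$ with probability at least $\frac23$ has worst-case work at least*
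$$\max\{\varepsilon^{-\gamma},\ \varepsilon^{-3/2-\gamma/4}\}.$$

*Proof.* Suppose that the work is at most $\varepsilon^{-3/2-\gamma/4}$. Let $V$ be the largest level of dimension at most $\varepsilon^{-\gamma/4}$, or $\{0\}$ if there is none. At most $\varepsilon^{-3/2}$ evaluations use larger levels. This contradicts Theorem 4.4 with $\delta=\sqrt\varepsilon$.

Suppose that the work is less than $\varepsilon^{-\gamma}$. Then all evaluations take place within a fixed subspace $V$ with $\dim V<\varepsilon^{-\gamma}$. Choose a unit vector $e\perp V$ in the span of $e_1,\dots,e_{\dim V+1}$. The functions $\Phi_\pm(x)=\pm2\varepsilon\langle e,x\rangle$ have $|\nabla\Phi_\pm|_*\le2^{1+1/\gamma}/c_0$, which is at most $\Lambda_\varepsilon$ if $C$ is large. They agree on $V$, and the corresponding sets of $\varepsilon$-stationary points are disjoint balls. So the method fails on one of them with probability at least $\frac12$. ∎

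The bound of Theorem 3.7 is polynomial in the constants of the problem. Hence the optimal work on $\mathcal F(\Lambda_\varepsilon)$ is
$$\varepsilon^{-\max\{\gamma,\ 3/2+\gamma/4\}}$$
up to polylogarithmic factors. The exponent equals $\gamma$, the exponent of one fine evaluation, exactly when $\gamma\ge2$. No method whose work is polynomial in $G,M,L$ has a smaller exponent. We make no claim about methods whose work grows faster than any polynomial in these constants.

**Remark 4.6.** More smoothness does not lower the threshold $\gamma=2$. Applying the first half of the last proof with $\delta=\varepsilon$ gives work at least $\varepsilon^{-1-\gamma/2}$, which exceeds $\varepsilon^{-\gamma}$ by a power when $\gamma<2$. By Lemma 4.1, these instances have polylogarithmic derivative bounds of every fixed order.

**Remark 4.7.** For $\gamma=2$, a method with only two levels $V\subset V'$ needs work at least $\varepsilon^{-5/2}$, compared with $\tilde{\mathcal O}(\varepsilon^{-2})$ for Algorithm 1. If $\dim V>\varepsilon^{-1}$, apply Theorem 4.4 to the zero subspace with $\delta=\sqrt\varepsilon$. If $\dim V\le\varepsilon^{-1}$, Theorem 4.4 with $\delta=\varepsilon$ forces $\varepsilon^{-1}$ evaluations on $V'$, and the second half of the last proof forces $\dim V'\ge\varepsilon^{-2}$.

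## 5. Applications

**Semilinear elliptic energies.** On $\Omega=(0,1)^d$ with $d\le3$, consider
$$f(u)=\int_\Omega\tfrac12|\nabla u|^2+w(u)-bu,\qquad u\in H_0^1(\Omega),\quad b\in L^2(\Omega).$$
Assume that $w'$ and $w''$ are bounded and that $w''$ is Lipschitz. Examples are the sine-Gordon potential of any amplitude, and a double-well potential modified outside a bounded interval.

Take $\|u\|=\|\nabla u\|_{L^2}$ and let the weak norm be the $L^2$ norm. Then $\|\nabla f(u)\|$ is the $H^{-1}$ residual of the equation $-\Delta u+w'(u)=b$. The first two bounds of Assumption 1 are immediate. The third follows from $H_0^1\subset L^4$ and
$$\int_\Omega\big(w''(u)-w''(\tilde u)\big)a_1a_2\le\operatorname{Lip}(w'')\,\|u-\tilde u\|_{L^2}\|a_1\|_{L^4}\|a_2\|_{L^4}.$$

Let $V_\ell$ be the linear finite element spaces on uniformly refined Kuhn triangulations. Assumption 2 is the Aubin–Nitsche estimate $\|u-R_\ell u\|_{L^2}\le Ch_\ell\|u\|$, valid on convex domains [8], where $h_\ell$ is the mesh size. Assumption 3 holds with $\gamma=d$. Assumption 4 holds for the Dirichlet eigenfunctions, since the $i$-th eigenvalue is $\mathcal O(i^{2/d})$.

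By (3.1), an exact stationary point of the discrete problem on a mesh of size $h$ has residual $\mathcal O(h)$. Discretization accuracy therefore corresponds to $\varepsilon\asymp h$ and $N:=N_F\asymp h^{-d}$. Theorem 3.7 gives the following work bounds.

| $d$ | $\varepsilon^{-3/2}$ fine iterations | Algorithm 1 |
|---|---|---|
| 1 | $N^{5/2}$ | $\tilde{\mathcal O}(N^{7/4})$ |
| 2 | $N^{7/4}$ | $\mathcal O(N\log^3N)$ |
| 3 | $N^{3/2}$ | $N+\tilde{\mathcal O}(N^{5/6})$ |

These bounds are uniform over all data with the same $G,M,L,\Delta$. In particular, they do not deteriorate near bifurcation points.

An evaluation consists of element integrals and Poisson solves. If each element integral has unit cost, the fast sine transform performs it in $\mathcal O(N_\ell\log N_\ell)$ operations. Beyond this, an iteration needs only $\mathcal O(n^2)$ inner products on level $p$ and the $n$-dimensional subproblem (2.3).

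The lower bounds of Section 4 apply to this space and these meshes. They concern the whole class $\mathcal F(\Lambda_\varepsilon)$, and the hard functionals are not local integrals.

**Regularized non-linear least squares.** Adding a ridge term to the non-convex test problem of [17] and rescaling gives (1.1) with
$$\Phi(x)=\frac1{\lambda s}\sum_{i=1}^s\big(b_i-\phi(\langle a_i,x\rangle)\big)^2 ,$$
where $\phi$ is the logistic function, $\|a_i\|\le1$ and $|b_i|\le1$. Assumption 1 holds for the seminorm $|x|^2=\frac1s\sum_i\langle a_i,x\rangle^2$, with constants $\mathcal O(1+1/\lambda)$.

Suppose that the data are given in the eigenbasis of $\frac1s\sum_ia_ia_i^T$, and that the $j$-th eigenvalue is $\mathcal O(j^{-2/\gamma})$. Then the leading coordinates form a hierarchy satisfying Assumptions 2 and 3. An evaluation on level $\ell$ takes $\mathcal O(sN_\ell)$ operations. The evaluations of Algorithm 1 thus take $\tilde{\mathcal O}\big(s(\varepsilon^{-\gamma}+\varepsilon^{-3/2-\gamma/4})\big)$ operations in total, whatever the number of features.

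## 6. Conclusions

We have determined, up to polylogarithmic factors, the work needed to find a stationary point of the non-convex problem (1.1) on a fixed hierarchy of subspaces. With $N$ fine unknowns, an optimal schedule takes its Newton information from a level with about $N^{1/4}$ unknowns. It corrects the gradient at increasing intervals on levels with up to $N^{1/2}$ unknowns, and it evaluates the finest level once. For semilinear elliptic energies in two and three dimensions, this gives nearly linear work from any initial point.

The method uses the constants $G,M,L$, and we have not tested it numerically. A version that estimates these constants, an extension to quasilinear energies, and lower bounds for adaptively refined meshes remain open.
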